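# Depth Provably Cannot Replace the Second Linear Layer in Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacot, Súkeník, Wang and Mondelli proved that weight decay removes the within-class variability of the last hidden layer (NC1) in networks that end with two linear layers. Standard networks end with one, and the deep unconstrained features model predicts that NC1 is optimal for them too. We show that this prediction can fail at every depth and every sufficient width. We first prove lower bounds on the NC1 metric for any network that fits the data with a small product of Frobenius norms. They cover many-class data arranged along a line, with *(i)* classes that occupy separate intervals, or *(ii)* random labels. We then show that global minimizers of the regularized square loss meet these conditions. For equally spaced inputs, every hidden layer keeps at least $1/64$ of the NC1 metric of the raw inputs, which can be arbitrarily large. Forcing collapse multiplies the optimal product of norms by order $\sqrt K$, where $K$ is the number of classes, and this order is tight. Finally, gradient descent never collapses from an open set of initializations that satisfy the hypotheses of Jacot et al. Their second linear layer therefore cannot be removed.

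## 1 Introduction

Papyan et al. (2020) observed that trained classifiers send all training samples of a class to nearly the same feature vector in the last hidden layer. This property, NC1, is the first part of *neural collapse*. The other parts, NC2 and NC3, describe the geometry of the resulting class means. In the unconstrained features model (UFM), where features are free variables, NC1 is very robust: it stays optimal after any number of ReLU layers, even when NC2 does not (Súkeník et al., 2024).

Jacot et al. (2024) proved NC1 for deep networks trained end to end. Their networks have two consecutive linear layers at the top. Weight decay balances these layers, which confines the features to the row space of the classifier. It is natural to suspect that the second linear layer is only a device of the proof, since a deep ReLU network can simulate it on the training set.

We show that it is not. On simple datasets, weight decay strictly prefers not to collapse, however many non-linear layers are available. Our contributions are the following.

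- We lower bound the NC1 metric of **every hidden layer** of any network that fits the data with a small product $P$ of Frobenius norms (Theorems 3.1 and 3.2). Depth and width do not enter the bounds.
- We deduce that **all global minimizers and near-minimizers** of the regularized square loss fail to collapse (Theorem 4.4). For example, cut the integers $1,\dots,N$ into 1000 equal intervals, one per class. For any depth and any small enough weight decay, each hidden layer of an optimal wide ReLU network has at least $1/64$ of the NC1 metric of the inputs. With many classes and random labels, the metric is at least of the order of the number of samples per class.
- We find the **price of collapse** up to constants. With $K$ interval classes, fitting needs $P\asymp K$, while fitting and collapsing needs $P\asymp K^{3/2}$ (Corollary 4.5).
- We show that the **gradient descent theorem** of Jacot et al. becomes false with one linear layer, under their assumptions on widths, activation and initialization (Theorem 4.6).

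These are worst-case results, and they use many classes and data ordered along one direction. With unpenalized biases, a single dataset works for all depths. In the bias-free model of Jacot et al., we append a constant input coordinate whose size depends on the depth. The initializations in the last result lie near an interpolator, and we make no claim about random initialization.

## 2 Related Work

**Neural collapse.** The UFM was introduced by Mixon et al. (2020) and Fang et al. (2021). For its deep ReLU version, Súkeník et al. (2023) prove that collapse is optimal with two classes. Súkeník et al. (2024) show that, with many classes, low-rank solutions beat deep NC2, but that NC1 holds in the last layer at every optimum. We borrow their idea of a low-rank competitor whose rank is restored by the last non-linearity. Once the inputs are fixed, such a competitor defeats NC1 as well.

Beyond the UFM, Jacot et al. (2024) and Wu and Mondelli (2025) prove NC1 for networks ending in two linear layers. Zangrando et al. (2024) prove its optimality when the first layer is unpenalized and the representations obey rank and singular-value constraints. Súkeník et al. (2025) show that optimal ResNets and transformers with LayerNorm and unpenalized biases approach collapse as the depth grows. By our results, the analogous statement for multilayer perceptrons is false.

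The obstructions to NC1 that we know of concern shallow networks (Kothapalli and Tirer, 2024; Hong and Ling, 2024) or test data (Hui et al., 2022). To our knowledge, ours is the first lower bound at global minimizers that is uniform in depth and width. It applies to architectures that can represent exactly collapsed interpolators.

**Implicit bias.** Weight decay controls the product of Frobenius norms (Neyshabur et al., 2015) and favors low-rank bottlenecks at large depth (Jacot, 2023). For shallow univariate networks it controls the total variation of the derivative (Savarese et al., 2019). Nakhleh and Nowak (2026) prove that norm-controlled univariate ReLU classes saturate in depth, also by tracking this total variation. Our Lemma 3.3 is a discrete, vector-valued estimate of the same kind. Its scalar core is the inequality of Kato (1972) and the associated $L^1$ contraction (see Brezis and Ponce, 2008), for which we claim no novelty. The new step is to turn a bound on the *concave* part of the hidden features into a lower bound on their within-class variability.

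## 3 Small Norm and Interpolation Prevent Neural Collapse

**Notation and problem setup.** We write $[m]=\{1,\dots,m\}$, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. On vectors, these operations, absolute values and inequalities act entrywise, and $\|\cdot\|$ is the Euclidean norm.

There are $K\ge2$ classes with $n\ge2$ samples each, and $N=nK$. The inputs are $X\in\mathbb R^{d\times N}$ and the one-hot labels are $Y\in\mathbb R^{K\times N}$. A network of depth $L\ge2$ computes

$$Z_0=X,\qquad U_\ell=W_\ell Z_{\ell-1}+b_\ell\mathbf 1^\top,\qquad Z_\ell=\sigma(U_\ell)\ \ (\ell<L),\qquad Z_L=U_L .$$

The biases are either *free* (trained and unpenalized) or zero (the *bias-free* model). For parameters $\theta$, set

$$C_\lambda(\theta)=\frac12\|Z_L-Y\|_F^2+\frac\lambda2\sum_{\ell=1}^L\|W_\ell\|_F^2,\qquad P(\theta)=\prod_{\ell=1}^L\|W_\ell\|_F .$$

The network *fits the data* if every entry of $Z_L-Y$ is at most $1/10$ in absolute value. Throughout, $\sigma$ is convex, non-decreasing and 1-Lipschitz.

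Let $Z$ have columns $z_i$, class means $\mu_c$ and global mean $\mu_G$, and let $c(i)$ be the class of sample $i$. As in Jacot et al. (2024),

$$\mathrm{NC1}(Z)=\frac{\operatorname{tr}\Sigma_W}{\operatorname{tr}\Sigma_B},\qquad \operatorname{tr}\Sigma_W=\frac1N\sum_i\|z_i-\mu_{c(i)}\|^2,\qquad \operatorname{tr}\Sigma_B=\frac1K\sum_c\|\mu_c-\mu_G\|^2 .$$

A positive number divided by zero is read as $+\infty$.

We assume that the first coordinates of the inputs are distinct, and order them as $t_1<\dots<t_N$. Define the slopes and their jumps by

$$\partial_iZ=\frac{z_{i+1}-z_i}{t_{i+1}-t_i}\ \ (1\le i<N),\qquad \partial_0Z=\partial_NZ=0,\qquad \Delta_iZ=\partial_iZ-\partial_{i-1}Z\ \ (i\in[N]).$$

The *bending* of the data is $\omega=\frac12\sum_i\|\Delta_iX\|$. It equals $1$ when all coordinates but the first are constant. If also $t_i=i$, we speak of *grid inputs*.

We say that the *classes are intervals* if class $c$ is $I_c=\{(c-1)n+1,\dots,cn\}$. In this case we use four quantities, all computed from the $t_i$:

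- $\delta$ and $\delta_0$ are the largest and smallest of the gaps $t_{cn+1}-t_{cn}$ between classes;
- $D$ is the largest distance between consecutive class means;
- $\tau^2$ is the smallest within-class variance.

**Theorem 3.1** (Interval classes). *Let the classes be intervals. If a network of any depth and widths fits the data, then for every $\ell\in[L-1]$,*

$$\mathrm{NC1}(Z_\ell)\ \ge\ \frac{\tau^2}{K^2D^2}\left(1-\frac{5\,\omega\,\delta\,P(\theta)}{(K-1)^{3/2}}\right)_+^2 . \tag{1}$$

*For grid inputs, $\omega=\delta=1$ and $\tau^2/(K^2D^2)\ge\mathrm{NC1}(X)/16$.*

In words, until $P$ reaches order $K^{3/2}$, no layer improves on grid inputs by more than a constant factor. These inputs are already well clustered, since $\mathrm{NC1}(X)\asymp K^{-2}$. The next result gives a lower bound that is large in absolute terms.

**Theorem 3.2** (Random labels). *Consider grid inputs with $n\le K^{1/5}$. There is a set of balanced labelings, called typical, that contains all but a fraction $O(K^{-1/10})$ of them and has the following properties.*

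1. *Every typical labeling has $2n/3-1\le\mathrm{NC1}(X)\le2n$.*
2. *For each $\rho\ge1$ there is $K_0(\rho)$ such that, if $K\ge K_0(\rho)$, every network that fits a typical labeling with $P(\theta)\le\rho N$ satisfies*

$$\mathrm{NC1}(Z_\ell)\ge\frac n{20}-1\qquad\text{for all }\ell\in[L-1]. \tag{2}$$

We sketch the arguments here. Complete proofs are in Appendices A and B.

**Proof sketch.** A convex activation can create convex kinks, but it can only inherit concave ones. Each concave kink of a hidden feature must therefore be paid for by the weights below it. Let

$$V(Z)=\sum_{i=1}^N\|\Delta_iZ\|,\qquad \Gamma(Z)=\sum_{i=1}^N\|(\Delta_iZ)_-\| .$$

**Lemma 3.3.** *For every $\ell\in[L]$, $V(U_\ell)\le2\omega\prod_{k\le\ell}\|W_k\|_F$. For $\ell<L$, $\Gamma(Z_\ell)\le V(U_\ell)$.*

Rescale the features so that the classifier has unit Frobenius norm. A typical row then has norm $O(K^{-1/2})$, so the features must move by order $\sqrt K$ across a typical class boundary. To be flat on both sides of that boundary, each moving neuron needs a concave kink of the same size as its step. The $K-1$ boundaries thus require $\Gamma\gtrsim K^{3/2}$, while Lemma 3.3 allows only $O(P)$.

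For random labels, the rapid changes of the output must come mostly from convex kinks. Convex kinks cannot cancel each other, so they add up to large features that vary slowly. Slowly varying features are nearly uncorrelated with random labels.

## 4 Weight Decay Preserves Within-Class Variability

To apply the lower bounds, we need interpolators whose product of norms does not grow with the depth.

**Assumption 4.1** (Activation function). $\sigma(x)=\sigma_0+\gamma x+(1-\gamma)\,\mathbb E(x-\xi)_+$, where $\sigma_0\in\mathbb R$, $\gamma\in[0,1)$ and $\xi$ is a random variable with $\mathbb E|\xi|\le1/3$.

Taking $\xi=0$ gives the ReLU and the leaky ReLU. The *smoothed leaky ReLU* of Nguyen and Mondelli (2020) and Jacot et al. (2024) is also covered. There $\gamma\in(0,1)$, $\beta\ge1$, $\sigma(0)=0$, and $\xi$ is a centered Gaussian of variance $(1-\gamma)^2/(2\pi\beta^2)$, so that $\mathbb E|\xi|\le1/\pi$.

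**Assumption 4.2** (Data). The inputs are grid inputs and $n\le K^{1/5}$. Either the classes are intervals, or $n\ge60$ and the labeling is typical. With $\rho=30/(1-\gamma)$, the number of classes is large enough that $K\ge K_0(\rho)$ and $\rho K^{6/5}\le(K-1)^{3/2}/10$.

Under Assumption 4.2, Theorems 3.1 and 3.2 show that any network that fits the data satisfies

$$P(\theta)\le\frac{30N}{1-\gamma}\quad\Longrightarrow\quad \mathrm{NC1}(Z_\ell)\ge\frac{\mathrm{NC1}(X)}{64}\ \text{ for all }\ell\in[L-1]. \tag{3}$$

**Proposition 4.3.** *Let $L\ge2$, and consider either of the following cases.*

- *(a) $\sigma$ is the ReLU, the classes are intervals, the hidden widths are at least $2K$, and $P_0=3(K-1)/\delta_0$.*
- *(b) $\sigma$ satisfies Assumption 4.1, the inputs are grid inputs, the hidden widths are at least $N$, and $P_0=18N/(1-\gamma)$.*

*With free biases, there is a network with $Z_L=Y$ and $\sum_\ell\|W_\ell\|_F^2<LP_0^{2/L}$.*

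*The same holds in the bias-free model once a constant coordinate $B\ge B_0$ is appended to the inputs. Here $B_0$ depends only on $L$, $\sigma$ and the dataset. In case (b), this bias-free network has $\operatorname{rank}Z_{L-1}=N$.*

The appended coordinate changes neither $\omega$ nor $\mathrm{NC1}(X)$. From now on, bias-free networks receive these extended inputs.

### 4.1 Global Minimizers

Call $\theta$ *near-optimal* if $C_\lambda(\theta)\le(1+1/L)\inf C_\lambda$.

**Theorem 4.4.** *Consider either case of Proposition 4.3, in either bias model. Let $0<\lambda\le\big(100(L+1)P_0^{2/L}\big)^{-1}$. Then every near-optimal $\theta$ fits the data, and the following bounds hold for all $\ell\in[L-1]$.*

*In case (a),*

$$\mathrm{NC1}(Z_\ell)\ge\frac{\tau^2}{K^2D^2}\left(1-\frac{25\,\omega\,\delta}{\delta_0\sqrt{K-1}}\right)_+^2, \tag{4}$$

*and $25$ can be replaced by $15$ at a global minimizer.*

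*In case (b), under Assumption 4.2, $\mathrm{NC1}(Z_\ell)\ge\mathrm{NC1}(X)/64$.*

The bounds do not weaken as $\lambda\to0$, as the widths grow, or as $L\to\infty$. For grid inputs, any $n\ge2$ and $K\ge901$, (4) gives $\mathrm{NC1}(X)/64$ at all global minimizers. For typical labels with $n=\lfloor K^{1/5}\rfloor$, the lower bound tends to infinity with $K$.

For comparison, take the bias-free model with $L\ge3$ and delete the activation of layer $L-1$. At a global minimizer the last two layers are then exactly balanced. As $\lambda\to0$, the weights stay bounded and the error is $O(\sqrt\lambda)$. Theorem 3.1 of Jacot et al. (2024) therefore gives $\mathrm{NC1}(Z_{L-1})=O(\lambda)$ on the same data. One activation function separates arbitrarily good collapse from arbitrarily large within-class variability.

Case (a) does not need collinear data. All quantities in (4) are continuous in $X$, so collapse fails on an open set of datasets in every dimension. For $d\ge N$, this set contains linearly independent inputs.

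**Corollary 4.5** (Price of collapse). *Consider grid inputs with interval classes, and ReLU networks with free biases, $L\ge3$ and hidden widths at least $2K$. Let $P_{\rm fit}$ be the infimum of $P$ over networks that fit the data. Let $P_{\rm col}$ be the infimum over those that also have $\mathrm{NC1}(Z_\ell)<\mathrm{NC1}(X)/64$ in some hidden layer. Then*

$$\tfrac35(K-1)\le P_{\rm fit}\le3(K-1),\qquad \tfrac1{10}(K-1)^{3/2}\le P_{\rm col}\le3K^{3/2}.$$

If one extra layer is allowed, no dataset has a price above $\sqrt K$ for exact interpolation. Indeed, appending a ReLU and the $K\times K$ identity matrix to an interpolator produces exact collapse and multiplies $P$ by $\sqrt K$.

**Proof sketch.** The interpolator of Proposition 4.3 carries the scalar $t$ through $L-2$ layers with one neuron each. It builds the labels from ramps in the last hidden layer. Comparing with it and using the AM–GM inequality bounds $P$ at every near-optimal point, and Section 3 applies.

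### 4.2 Gradient Descent

We now use the bias-free model and the iteration $\theta_{k+1}=\theta_k-\eta\nabla C_\lambda(\theta_k)$. Theorem 4.4 of Jacot et al. (2024) assumes a first layer of width at least $N$, non-increasing widths from the second layer on, a smooth activation, and the initial condition

$$\lambda_F\,\lambda_3\cdots\lambda_L\,\min(\lambda_F,\lambda_3,\dots,\lambda_L)\ \ge\ 8\gamma\sqrt{(2/\gamma)^L\,C_0(\theta_0)} . \tag{5}$$

Here $\lambda_F$ and $\lambda_\ell$ are the smallest singular values of $Z_1$ and $W_\ell$ at initialization. With two final linear layers, it concludes that $\mathrm{NC1}(Z_{L-1})$ can be made arbitrarily small by taking $\lambda$ and $\eta$ small and $k$ large.

**Theorem 4.6.** *Let $\sigma$ be the smoothed leaky ReLU and let Assumption 4.2 hold. Let $L\ge3$, and let the hidden widths be non-increasing and at least $N$. There are $\lambda_0,\eta_0>0$ and a non-empty open set $\mathcal O$ of initializations, all satisfying (5) and $C_0(\theta_0)>0$, with the following property.*

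*For all $\theta_0\in\mathcal O$, $0<\lambda\le\lambda_0$ and $0<\eta\le\eta_0$, gradient descent reaches $\limsup_kC_\lambda(\theta_k)=O(\lambda)$, while its features $Z_\ell^k$ satisfy*

$$\mathrm{NC1}(Z_\ell^k)\ge\frac{\mathrm{NC1}(X)}{64}\qquad\text{for all }k\ge0\text{ and }\ell\in[L-1].$$

**Proof sketch.** We use the two-phase scheme of Jacot et al. In the first phase, a Polyak–Łojasiewicz inequality drives the error down while the parameters barely move. In the second phase they may move far, but the regularized loss cannot increase. This keeps $P$ below the threshold in (3) forever.

## A Deferred Proofs

The first two proofs share a normalization. A network that fits the data is not constant, so no $W_\ell$ vanishes. Put

$$\hat Z_\ell=\Big(\prod_{k>\ell}\|W_k\|_F\Big)Z_\ell,\qquad \hat W=\frac{W_L}{\|W_L\|_F},$$

and let $w_1,\dots,w_K$ be the rows of $\hat W$. Rescaling does not change NC1. We have

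$$Z_L=\hat W\hat Z_{L-1}+b_L\mathbf 1^\top,\qquad \sum_c\|w_c\|^2=1,\qquad \Gamma(\hat Z_\ell)\le2\omega P, \tag{6}$$

where the last bound is Lemma 3.3. Since $\sigma$ is 1-Lipschitz, the columns also satisfy

$$\|\hat z^{L-1}_i-\hat z^{L-1}_j\|\le\|\hat z^\ell_i-\hat z^\ell_j\|\qquad\text{for all }i,j\text{ and }\ell\in[L-1]. \tag{7}$$

### Proof of Theorem 3.1

Fix $\ell$, and write $Z=\hat Z_\ell$ and $\Gamma=\Gamma(Z)$.

**Slopes between classes are large.** The difference between outputs $c+1$ and $c$ increases by at least $2-4/10=8/5$ from sample $cn$ to sample $cn+1$. By (6) and (7),

$$\|w_{c+1}-w_c\|\cdot\delta\,\|\partial_{cn}Z\|\ge8/5 .$$

Since $\sum_c\|w_{c+1}-w_c\|^2\le4$, we have $\sum_c\|w_{c+1}-w_c\|\le2\sqrt{K-1}$. The inequality between arithmetic and harmonic means now gives

$$\sum_{c=1}^{K-1}\|\partial_{cn}Z\|\ge\frac{4(K-1)^{3/2}}{5\delta}. \tag{8}$$

**Two averages of slopes.** Let $m_c$ and $\tau_c^2$ be the mean and variance of $t$ on $I_c$. The regression slope of the features in class $c$ is

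$$s_c=\frac1{n\tau_c^2}\sum_{i\in I_c}(t_i-m_c)z_i .$$

Let $F_c(k)$ be the fraction of indices in $I_c$ that are at most $k$. Summation by parts gives

$$s_c=\sum_k\pi_c(k)\,\partial_kZ,\qquad \pi_c(k)=\frac{t_{k+1}-t_k}{n\tau_c^2}\sum_{i\in I_c,\ i\le k}(m_c-t_i),$$

$$\frac{\mu_{c+1}-\mu_c}{m_{c+1}-m_c}=\sum_k\nu_c(k)\,\partial_kZ,\qquad \nu_c(k)=\frac{(t_{k+1}-t_k)\big(F_c(k)-F_{c+1}(k)\big)}{m_{c+1}-m_c}.$$

The weights are non-negative, and taking $z_i=t_i$ shows that each family sums to one. The support of $\nu_c$ is $J_c=\{(c-1)n+1,\dots,(c+1)n-1\}$. It contains the support of $\pi_c$, which lies below $cn$, and that of $\pi_{c+1}$, which lies above $cn$.

We claim that $\pi_c\preceq\nu_c\preceq\pi_{c+1}$ in the stochastic order. For $k\in I_c$, the ratio $\pi_c(k)/\nu_c(k)$ is a positive constant times

$$m_c-\operatorname{mean}\{t_i:\ i\in I_c,\ i\le k\}.$$

This is non-increasing in $k$, and the ratio is zero for $k\ge cn$. So $\pi_c-\nu_c$ changes sign at most once, from positive to negative, which gives $\pi_c\preceq\nu_c$. Likewise, $\pi_{c+1}(k)/\nu_c(k)$ is zero for $k\le cn$. For larger $k\in J_c$, it is a positive constant times $\operatorname{mean}\{t_i:i\in I_{c+1},\,i>k\}-m_{c+1}$, which is non-decreasing. This proves the claim. The point mass at $cn$ also lies between $\pi_c$ and $\pi_{c+1}$.

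**Slopes within classes control the others.** Put $G_c=\sum_{i\in I_c\cup I_{c+1}}(\Delta_iZ)_-$. For $k\le k'$ in $J_c$, we have $\partial_kZ\le\partial_{k'}Z+G_c$ entrywise. Let $v$ be either $\partial_{cn}Z$ or $(\mu_{c+1}-\mu_c)/(m_{c+1}-m_c)$. Averaging over monotone couplings of the distributions above yields

$$s_c-G_c\le v\le s_{c+1}+G_c,\qquad\text{hence}\qquad \|v\|\le\|s_c\|+\|s_{c+1}\|+\|G_c\| .$$

Let $S=\sum_c\|s_c\|$. Summing over $c$ and using $\sum_c\|G_c\|\le2\Gamma$, we get

$$\sum_c\|\partial_{cn}Z\|\le2(S+\Gamma),\qquad \sum_c\|\mu_{c+1}-\mu_c\|\le2D(S+\Gamma). \tag{9}$$

**Conclusion.** By (9), all class means lie within distance $D(S+\Gamma)$ of the midpoint of the polygonal path joining them. Thus $\operatorname{tr}\Sigma_B\le D^2(S+\Gamma)^2$. By Cauchy–Schwarz, the variance of the features in class $c$ is at least $\tau_c^2\|s_c\|^2$. Thus

$$\operatorname{tr}\Sigma_W\ge\frac{\tau^2}K\sum_c\|s_c\|^2\ge\frac{\tau^2S^2}{K^2},\qquad\text{and so}\qquad \mathrm{NC1}(Z)\ge\frac{\tau^2}{K^2D^2}\Big(1-\frac\Gamma{S+\Gamma}\Big)^2 .$$

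By (6), (8) and (9), $\Gamma/(S+\Gamma)\le5\omega\delta P/(K-1)^{3/2}$. This proves (1).

For grid inputs, $D=n$ and $\mathrm{NC1}(X)=12\tau^2/(n^2(K^2-1))\le16\tau^2/(n^2K^2)$. ∎

### Proof of Theorem 3.2

**Typical labelings.** Let $H=\lceil K^{3/4}\rceil$ and $h=\lceil K^{7/8}\rceil$. Split $[N]$ into $\lceil N/H\rceil$ consecutive blocks of length at most $H$. Call a block *outer* if it meets the first $h$ or the last $h$ indices, and *inner* otherwise. The outer blocks contain at most $4h$ indices in total.

Let $\mathcal U\subset\mathbf 1^\perp$ be spanned by the mean-zero vectors that are constant on blocks, together with the centered version of $(t_i)_i$. Then $\dim\mathcal U\le\lceil N/H\rceil\le2K^{9/20}$. Call a balanced labeling *typical* if:

- (T1) $\frac12\|u\|^2\le\|Yu\|^2\le\frac32\|u\|^2$ for all $u\in\mathcal U$;
- (T2) each class has at most 8 samples in the outer blocks;
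- (T3) at most $N/8$ indices $i$ have $c(i)=c(i+1)$.

Draw a balanced labeling uniformly. By Lemma B.1, (T1) fails with probability at most $144K^{-1/10}$. By a union bound, (T2) fails with probability at most $K(4h/K)^9=O(K^{-1/8})$. The expected number of indices in (T3) is $n-1$, so (T3) fails with probability at most $8/K$.

For a non-zero feature matrix whose columns sum to zero, the variance decomposition reads

$$1+\mathrm{NC1}(Z)=\frac{n\|Z\|_F^2}{\|ZY^\top\|_F^2}. \tag{10}$$

Together with (T1), this proves the first claim.

For the second claim, center each $\hat Z_\ell$. This preserves (6), up to a change of $b_L$, and (7). In particular, $\Gamma(\hat Z_\ell)\le2\rho N$.

**The features are large.** First let $Z=\hat Z_{L-1}$ and $a_i=\Delta_iZ$. Call $i\in\{2,\dots,N-1\}$ *good* if $c(i)\ne c(i+1)$ and $\|w_{c(i)}\|^2\le8/K$. By (T3) and (6), at most $N/4$ of these indices are not good. At a good index, coordinate $c(i)$ of $\Delta_iY$ is at most $-1$. Hence $|\langle w_{c(i)},a_i\rangle|\ge3/5$, and so $\|a_i\|\ge\sqrt K/5$.

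Set $m=\lfloor K/(320\rho)^2\rfloor$, so that $1\le m\le N/16$ for large $K$. For $2m<i\le N-2m$,

$$z_{i+2m}-2z_i+z_{i-2m}=\sum_{|k|<2m}(2m-|k|)\big(|a_{i+k}|-2(a_{i+k})_-\big).$$

Vectors with non-negative entries have non-negative inner products. Therefore

$$\Big\|\sum_{|k|<2m}(2m-|k|)\,|a_{i+k}|\Big\|\ge m\Big(\sum_{k=0}^{m-1}\|a_{i+k}\|^2\Big)^{1/2}\ge\sqrt m\sum_{k=0}^{m-1}\|a_{i+k}\| .$$

Now take norms in the identity and sum over $i$. For each fixed $k\in\{0,\dots,m-1\}$, at least $N-4m-N/4\ge N/2$ of the indices $i+k$ are good. The weights $2m-|k|$ sum to $4m^2$. We obtain

$$4\sum_i\|z_i\|\ \ge\ \frac{m^{3/2}N\sqrt K}{10}-16\rho\,m^2N\ \ge\ \frac{m^{3/2}N\sqrt K}{20}.$$

Hence, for some $c_\rho>0$ that depends only on $\rho$,

$$\|\hat Z_\ell\|_F\ge c_\rho\sqrt N\,K^2 \tag{11}$$

when $\ell=L-1$. A centered matrix has $\|Z\|_F^2=\frac1{2N}\sum_{i,j}\|z_i-z_j\|^2$, so (7) extends (11) to every hidden layer.

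**The features vary slowly.** Now let $Z=\hat Z_\ell$ for any hidden layer. Suppose that $k$ and $k+1$ lie in the same inner block, and put $G_k=\sum_{|i-k|<h}(\Delta_iZ)_-$. Comparing $\partial_kZ$ with the average slopes on its two sides gives, entrywise,

$$\frac{z_k-z_{k-h}}h-G_k\le\partial_kZ\le\frac{z_{k+h}-z_k}h+G_k .$$

Sum over such $k$. The triangle inequality in $\ell^2$ gives

$$\Big(\sum_k\|\partial_kZ\|^2\Big)^{1/2}\le\frac4h\|Z\|_F+\sqrt{2h}\,\Gamma(Z).$$

Write $Z=\bar Z+E_{\rm in}+E_{\rm out}$. Here $\bar Z$ replaces each column by its block average, and the other two terms are the residuals on inner and outer blocks. Within a block, each residual has norm at most the sum of the norms of the slopes in that block. So $\|E_{\rm in}\|_F\le H(\sum_k\|\partial_kZ\|^2)^{1/2}$. Using $\|Y\|_{op}=\sqrt n$, $n\le K^{1/5}$ and (11),

$$\frac{\|E_{\rm in}Y^\top\|_F}{\|Z\|_F}\le\frac{4\sqrt n\,H}h+\frac{2\rho H\sqrt{2hnN}}{c_\rho K^2}=O(K^{-1/40})+O_\rho(K^{-9/80}).$$

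Block averaging is an orthogonal projection, and the rows of $\bar Z$ lie in $\mathcal U$. So (T1) gives $\|\bar ZY^\top\|_F\le\sqrt{3/2}\,\|Z\|_F$, and (T2) gives $\|E_{\rm out}Y^\top\|_F\le\sqrt8\,\|Z\|_F$. Since $(\sqrt{3/2}+\sqrt8)^2<17$, we get $\|ZY^\top\|_F^2\le20\|Z\|_F^2$ for $K\ge K_0(\rho)$. Now (10) gives (2). ∎

### Proof of Proposition 4.3

Unused neurons have zero incoming and outgoing weights throughout.

**Case (a).** The first $L-2$ layers carry $t-t_1\ge0$ through one neuron of weight 1. The last two layers compute

$$e_1+\sum_{c=1}^{K-1}\frac{e_{c+1}-e_c}{t_{cn+1}-t_{cn}}\Big[(t-t_{cn})_+-(t-t_{cn+1})_+\Big],$$

which interpolates the labels. Here $\|W_{L-1}\|_F^2=2(K-1)$ and $\|W_L\|_F^2\le4(K-1)/\delta_0^2$. Thus $P\le2\sqrt2(K-1)/\delta_0<P_0$. By homogeneity, we can rescale the weights and biases so that every weight matrix has norm $P^{1/L}$.

**Case (b).** Put

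$$Q=\frac9{1-\gamma},\qquad r=(2QN)^{1/L}=P_0^{1/L},\qquad s=\frac{Q\sqrt{2N}}r .$$

Since $L\ge2$, we have $s\ge\sqrt Q\ge1$. For $j=2,\dots,N-1$, let $\varphi_j(t)=\sigma(s(t-j))/s$. At an interior grid point $i$,

$$\Delta_i\varphi_j=(1-\gamma)\,\kappa(i-j),\qquad \kappa(p)=\mathbb E\,(1-|p-\xi/s|)_+ .$$

The kernel $\kappa$ is non-negative and sums to 1 over the integers. Also $\kappa(0)\ge1-\mathbb E|\xi|/s\ge2/3$. The off-diagonal part of the matrix $(\kappa(i-j))_{i,j}$ thus has row and column sums at most $1/3$. So the smallest singular value of this matrix is at least $1/3$.

It follows that there are unique $a_j\in\mathbb R^K$ for which $\sum_ja_j\varphi_j$ has the same interior second differences as $Y$. Since $\|\Delta_iY\|\le2\sqrt2$, they satisfy $\sum_j\|a_j\|^2\le Q^2(N-2)$. The remainder $Y-\sum_ja_j\varphi_j$ is affine on the grid. Each $\varphi_j$ is 1-Lipschitz, so the slope $v$ of the remainder satisfies

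$$\|v\|\le\sqrt2+\sum_j\|a_j\|\le QN .$$

The same argument shows that $1,t,\varphi_2,\dots,\varphi_{N-1}$ form a basis of the functions on the grid.

We now realize this expansion. As $x\to+\infty$, $\sigma(x)-x$ converges to a constant. A neuron with a large bias therefore acts on the data as an affine map, with an error that vanishes as the bias grows. Additive constants are absorbed by the next bias.

Use one such neuron, of weight $r$, in each of the first $L-2$ layers. In layer $L-1$, use $N-2$ neurons of weight $s/r^{L-2}$ to compute the functions $s\varphi_j$. Add one neuron with a large bias and weight $s\sqrt N/r^{L-2}$ to compute $s\sqrt N\,t$. In the limit of large biases, the output weights $a_j/s$ and $v/(s\sqrt N)$ give interpolation, with

$$\|W_{L-1}\|_F^2=\frac{(2N-2)s^2}{r^{2(L-2)}}<r^2,\qquad \|W_L\|_F^2\le\frac{2Q^2N}{s^2}=r^2 .$$

For large finite biases, the $N-1$ features and the constant function still form a basis. The output weights that interpolate $Y$ in this basis converge to those above. So exact interpolation is possible with $\sum_\ell\|W_\ell\|_F^2<Lr^2$.

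**Removing the biases.** Fix $\varepsilon>0$ and let $q_0=B$. Add to each hidden layer one neuron that computes the constant $q_\ell=\sigma(\varepsilon q_{\ell-1})$. Replace the bias $b_\ell$ by the weights $b_\ell/q_{\ell-1}$ on the previous constant. The other neurons are unchanged, and the sum of squared weights grows by

$$(L-1)\varepsilon^2+\sum_\ell\frac{\|b_\ell\|^2}{q_{\ell-1}^2}.$$

Every $q_\ell$ tends to infinity with $B$. Taking $\varepsilon$ small and then $B$ large preserves the strict inequality. The last hidden layer uses $2K-1$ neurons in case (a). In case (b) it uses $N$ neurons, whose features form a basis of $\mathbb R^N$. ∎

### Proof of Theorem 4.4

Put $R=P_0^{2/L}$. Proposition 4.3 gives $\inf C_\lambda\le\lambda LR/2$. A near-optimal point therefore satisfies

$$\|Z_L-Y\|_F^2+\lambda\sum_\ell\|W_\ell\|_F^2\le\lambda(L+1)R\le\frac1{100}.$$

So it fits the data. By the AM–GM inequality,

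$$\sum_\ell\|W_\ell\|_F^2\le(L+1)R\quad\Longrightarrow\quad P\le(1+1/L)^{L/2}P_0\le\sqrt e\,P_0\le\tfrac53P_0 . \tag{12}$$

At a global minimizer, the same argument gives $P\le P_0$. In case (a), substitute these bounds into (1). In case (b), $\frac53P_0=30N/(1-\gamma)$, so (3) applies. ∎

### Proof of Corollary 4.5

There are $2(K-1)$ samples adjacent to a class boundary. At each of them, a network that fits the data has $\|\Delta_iZ_L\|\ge3/5$. Lemma 3.3 gives $V(Z_L)\le2P$, so $P_{\rm fit}\ge\frac35(K-1)$. The upper bound on $P_{\rm fit}$ follows from Proposition 4.3(a).

If $P\le(K-1)^{3/2}/10$, Theorem 3.1 gives $\mathrm{NC1}(Z_\ell)\ge\mathrm{NC1}(X)/64$ in every hidden layer. This proves the lower bound on $P_{\rm col}$. For the upper bound, take the interpolator of depth $L-1$ and append a ReLU and the identity matrix. Then $Z_{L-1}=Y$, up to zero rows, and $P\le3(K-1)\sqrt K$. ∎

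### Proof of Theorem 4.6

Let $R=P_0^{2/L}$, with $P_0$ as in case (b). In the bias-free model, $\|\theta\|^2=\sum_\ell\|W_\ell\|_F^2$.

**The initializations.** Proposition 4.3 gives an interpolator with $\|\theta\|^2<LR$ and $\operatorname{rank}Z_{L-1}=N$.

The matrices $W_1$ with $\operatorname{rank}\sigma(W_1X)=N$ are dense. Indeed, the minors are analytic in $W_1$. One of them is not identically zero, because the constant input coordinate lets the first layer realize the basis built in the proof of Proposition 4.3.

Perturb $W_1,\dots,W_{L-1}$ slightly, so that they and $Z_1$ have full rank. Then restore interpolation by adding $(Y-W_LZ_{L-1})Z_{L-1}^+$ to $W_L$, where $+$ denotes the pseudoinverse. For a small enough perturbation, the resulting point $\theta^\circ$ still has $\|\theta^\circ\|^2<LR$ and $\operatorname{rank}Z_{L-1}=N$. Its last matrix has rank $K$, because $Y$ does. At $\theta^\circ$, the left side of (5) is thus positive and the right side is zero.

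By continuity, there are $r,\alpha>0$ such that, on the closed ball $\mathcal B$ of radius $2r$ around $\theta^\circ$, condition (5) holds and

$$\|\theta\|^2\le LR,\qquad C_0(\theta)\le\frac1{200},\qquad \|\nabla C_0(\theta)\|^2\ge\|(Z_L-Y)Z_{L-1}^\top\|_F^2\ge\alpha C_0(\theta).$$

Set

$$\mathcal O=\{\theta:\ \|\theta-\theta^\circ\|<r,\ \ 0<C_0(\theta)<\alpha r^2/64\}.$$

This set is open. It is non-empty, as one sees by slightly rescaling $W_L$ at $\theta^\circ$.

Let $\lambda_0=\min\{1,\ \alpha/(32L),\ 1/(100(L+1)R)\}$ and $\mathcal K=\{\theta:\|\theta\|^2\le(L+1)R\}$. Let $\Lambda$ be a common Lipschitz constant of $\nabla C_\lambda$, for $0\le\lambda\le1$, on the 1-neighborhood of $\mathcal K$. Choose $\eta_0\le1/(2\Lambda)$ so small that all steps from $\mathcal K$ have length at most 1.

**First phase.** Suppose that $\theta_k\in\mathcal B$ and $C_0(\theta_k)>\lambda R/2$. Then

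$$\|\nabla C_0(\theta_k)\|\ge\sqrt{\alpha\lambda R/2}\ge4\lambda\|\theta_k\| .$$

So $g=\nabla C_\lambda(\theta_k)$ satisfies $\|g\|\ge\frac34\|\nabla C_0(\theta_k)\|$ and $\langle\nabla C_0(\theta_k),g\rangle\ge\frac23\|g\|^2$. The Lipschitz bound gives

$$C_0(\theta_k)-C_0(\theta_{k+1})\ \ge\ \frac\eta3\|g\|^2\ \ge\ \frac14\sqrt{\alpha C_0(\theta_k)}\,\|\theta_{k+1}-\theta_k\| .$$

Consequently,

$$\|\theta_{k+1}-\theta_k\|\le\frac8{\sqrt\alpha}\Big(\sqrt{C_0(\theta_k)}-\sqrt{C_0(\theta_{k+1})}\Big).$$

These bounds telescope to less than $r$. By induction, the iterates stay in $\mathcal B$ up to and including the first time $k_1$ with $C_0(\theta_{k_1})\le\lambda R/2$. This time is finite, since each earlier step decreases $C_0$ by at least $\frac3{16}\eta\alpha\,C_0(\theta_k)$.

**Second phase.** At time $k_1$ we have $C_\lambda\le\lambda(L+1)R/2$. Any point satisfying this inequality lies in $\mathcal K$, and a step from $\mathcal K$ does not increase $C_\lambda$. So the inequality holds for all $k\ge k_1$, which proves the bound on the loss.

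In both phases, $\|Z_L^k-Y\|_F\le1/10$ and $\theta_k\in\mathcal K$. The bound on NC1 now follows from (12) and (3). ∎

## B Technical Results

### Proof of Lemma 3.3

Let $u\in\mathbb R^N$ be a scalar sequence. The quantity $\Delta_iu$ is a positive combination of the differences $u_j-u_i$ over the neighbors $j$ of $i$. This includes $i=1$ and $i=N$.

Let $p\in[0,1]$ be a subgradient of $\sigma$ at $u_i$. Convexity gives $\sigma(u_j)-\sigma(u_i)\ge p(u_j-u_i)$, so $\Delta_i\sigma(u)\ge p\,\Delta_iu$. Hence

$$(\Delta_i\sigma(u))_-\le(\Delta_iu)_- . \tag{13}$$

Applying this to each neuron gives $\Gamma(Z_\ell)\le\Gamma(U_\ell)\le V(U_\ell)$.

Every scalar sequence has $\sum_i\Delta_iu=0$, so $V(u)=2\sum_i(\Delta_iu)_-$. Thus (13) also gives $V(\sigma(u))\le V(u)$. Let $u^{(j)}$ be row $j$ of $U_\ell$. The triangle, Cauchy–Schwarz and Minkowski inequalities give, in turn,

$$V(U_{\ell+1})\le\sum_j\|(W_{\ell+1})_{:j}\|\,V(\sigma(u^{(j)}))\le\|W_{\ell+1}\|_F\Big(\sum_jV(u^{(j)})^2\Big)^{1/2}\le\|W_{\ell+1}\|_F\,V(U_\ell).$$

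Finally, $V(U_1)\le\|W_1\|_FV(X)=2\omega\|W_1\|_F$. ∎

**Lemma B.1.** *Let $\mathcal U\subset\mathbf 1^\perp\subset\mathbb R^N$ be a fixed subspace, and let $Y$ be a uniformly random balanced labeling. With probability at least $1-36(\dim\mathcal U)^2/K$, all $u\in\mathcal U$ satisfy $\frac12\|u\|^2\le\|Yu\|^2\le\frac32\|u\|^2$.*

*Proof.* Let $A=Y^\top Y-I$. Its diagonal is zero, and for a pair $e=\{i,j\}$, the entry $A_e$ indicates that $c(i)=c(j)$. By symmetry, $\mathbb E[A_eA_{e'}]$ depends only on $|e\cup e'|\in\{2,3,4\}$. Call its values $p_2,p_3,p_4$. All are at most $p_2=(n-1)/(N-1)\le1/K$, and

$$\mathbb E[A_eA_{e'}]=p_4+(p_3-p_4)\,|e\cap e'|+(p_2-2p_3+p_4)\,\mathbf 1_{e=e'} .$$

Take unit vectors $u,v\perp\mathbf 1$ and put $M_{\{i,j\}}=(u_iv_j+u_jv_i)/2$. Then $u^\top Av=2\sum_eA_eM_e$, and

$$\sum_{e\ni i}M_e=-u_iv_i,\qquad \Big(\sum_eM_e\Big)^2\le\frac14,\qquad \sum_eM_e^2\le\frac12 .$$

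Therefore

$$\mathbb E(u^\top Av)^2=4\Big[p_4\Big(\sum_eM_e\Big)^2+(p_3-p_4)\sum_iu_i^2v_i^2+(p_2-2p_3+p_4)\sum_eM_e^2\Big]\le\frac9K .$$

Sum this over all pairs from an orthonormal basis of $\mathcal U$. The compression of $A$ to $\mathcal U$ then has expected squared Frobenius norm at most $9(\dim\mathcal U)^2/K$. By Markov's inequality, its operator norm is at most $1/2$ with the stated probability. Since $\|Yu\|^2=\|u\|^2+u^\top Au$, the lemma follows. ∎
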